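# Private Lasso for Every Symmetric Row Class: Optimal Utility and Dimension-Independent Classical and Quantum Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The utility $\tilde\Theta((N\epsilon)^{-2/3})$ of differentially private Lasso is optimal when all $d$ entries of a record may be large at once. We ask how the utility, and the dependence of the cost on $d$, change with the normalization of the records. We first determine the optimal utility, up to logarithmic factors, for every symmetric class of records. For records in the unit $\ell_q$ ball, $2\le q<\infty$, and large $d$, it is $\alpha=(N\epsilon)^{-(2q+4)/(3q+2)}$. We next show that this utility is attainable at a cost independent of $d$ when features can be sampled by their norms. For constant $\epsilon$, the classical query complexity is $\tilde\Theta(\alpha^{-q})$. The quantum query complexity is polynomially smaller, and equals $\tilde\Theta(\alpha^{-q/2})$ for $q\ge4$.

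## I. Introduction

Sensitive datasets often have far more features than records. A useful private learner should therefore have an error and a cost that barely depend on the number of features.

Lasso is a basic test case. Given $D=\{\mathbf X\in[-1,1]^{N\times d},\ y\in[-1,1]^N\}$, the task is to minimize
$$\mathcal L(\theta)=\frac1{2N}\|\mathbf X\theta-y\|_2^2\quad\text{over}\quad \mathcal C=\{\theta:\|\theta\|_1\le1\},$$
with $(\epsilon,\delta)$-differential privacy (DP) for each record $(\mathbf X_i,y_i)$. The utility is $R_{\mathcal L}=\mathbb E\,\mathcal L(\theta)-\min_{\mathcal C}\mathcal L$. Throughout, we write $\nu=N\epsilon$ and assume $\epsilon\le1$, $\nu\ge8$ and $0<\delta\le1/(200N)$. For large $d$, the private Frank–Wolfe (FW) method attains the optimal worst-case utility $\tilde\Theta(\nu^{-2/3})$ [2].

Du, Hsieh, Liu, You and Tao [1] proposed a quantum private FW method with the dimension-independent runtime $\tilde O(N^{5/2})$. They also suggested that sampling-based input models could speed up classical private learning. Their formal utility bound contains the Lipschitz constant as an additive term [1, Theorem 5], so it does not tend to zero. In fact, if only the entries are bounded, small error requires $\Omega(\sqrt d)$ quantum queries [3].

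Two normalizations appear in [1]. The problem is posed with bounded entries, while the privacy proof uses a Euclidean bound. This suggests a question.

*For which normalizations of the records can private Lasso be dimension independent, and what are the best utility and cost then?*

**Contributions.** Let $\|x\|_{(k)}$ be the largest Euclidean norm of at most $k$ entries of $x$.

**Definition 1 (Row class).** A *symmetric row class* is a compact set $\mathcal K\subseteq[-1,1]^d$ that contains $e_1$ and is closed under permuting coordinates and multiplying coordinates by numbers in $[-1,1]$. Its profile is $\Psi(k)=\max_{x\in\mathcal K}\|x\|_{(k)}$. Let $k^*$ be the least positive integer with $(k^*)^2\ge\nu\Psi(k^*)$, and put $\alpha_{\mathcal K}=\Psi(k^*)/\nu$.

**Theorem 1 (Optimal utility; see Theorems 3–5).** For every symmetric row class $\mathcal K$, the best worst-case utility of an $(\epsilon,\delta)$-DP estimator on datasets with rows in $\mathcal K$ is $\tilde\Theta(\alpha_{\mathcal K})$. A classical polynomial-time estimator attains it.

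For the unit $\ell_q$ ball with $q\ge2$, we have $\Psi(k)=\min(k,d)^{1/2-1/q}$, so
$$\alpha_{\mathcal K}=\Theta\Big(\min\Big\{d^{1/2-1/q}/\nu,\ \ \nu^{-\frac{2q+4}{3q+2}}\Big\}\Big).$$

**Definition 2 (Input model).** Suppose that $\|\mathbf X_i\|_q\le1$ for all $i$, and let $\omega_j=\frac1N\sum_i|\mathbf X_{ij}|^q$. One query returns $\mathbf X_{ij}$, $y_i$ or $\omega_j$, or samples a feature $j$ with probability $\omega_j$ and a null symbol otherwise. A quantum algorithm may query in superposition. Its sampler is a unitary, determined by $\omega$, that prepares the amplitudes $\sqrt{\omega_j}$. The inverse is also available.

**Theorem 2 (Dimension independence; see Theorems 6 and 7).** Fix $\epsilon$ and $2\le q<\infty$, and let $\alpha=\nu^{-(2q+4)/(3q+2)}$. In this model, DP estimators attain utility $\tilde O(\alpha)$ with $\tilde O(\alpha^{-q})$ classical queries. If $q\ge4$, then $\tilde O(\alpha^{-q/2})$ quantum queries suffice. The hidden factors do not depend on $d$. When $d\ge\alpha^{-q}$, both query bounds are optimal up to logarithmic factors, even without privacy.

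**Table I.** Bounds for $\epsilon=1$ and large $d$, omitting logarithms. The last three columns are tight unless a range or a lower bound is shown.

| Rows | Earlier utility | Optimal utility | Classical queries | Quantum queries |
|---|---|---|---|---|
| $\ell_2$ | $N^{-1}$ | $N^{-1}$ | $N^2$ | $N$ to $N^{3/2}$ |
| $\ell_4$ | $N^{-2/3}$ | $N^{-6/7}$ | $N^{24/7}$ | $N^{12/7}$ |
| $\ell_q$, $4\le q<\infty$ | $N^{-2/3}$ | $\alpha$ | $\alpha^{-q}$ | $\alpha^{-q/2}$ |
| $\ell_\infty$ | $N^{-2/3}$ | $N^{-2/3}$ | $\Omega(d)$ | $\Omega(\sqrt d)$ |

Two technical results underlie these bounds. The first concerns the exponential mechanism, which is the sampler used in [1]. If features are drawn without replacement, a record pays only for its entries in the features actually drawn, and it pays their Euclidean norm. The second is an FW method with two step sizes. It takes $\tilde O(1/\alpha_{\mathcal K})$ steps but draws only $\tilde O(k^*)$ features.

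## II. Related work

*Private Lasso.* The closest work is that of Talwar, Thakurta and Zhang [2]. Besides the rate $\nu^{-2/3}$, their Gaussian-width analysis of mirror descent gives $\tilde O(\psi/\nu)$ for rows of Euclidean norm at most $\psi$. Asi et al. [4] and Bassily et al. [5] study general losses in $\ell_1$ geometry.

For $\ell_q$ rows, one can discard entries below $\nu^{-2/q}$ and then apply mirror descent. The best bound we can extract from these works for large $d$ is thus $\tilde O(\min\{\nu^{-2/3},\nu^{-2/q}\})$. Theorem 1 improves it polynomially for every $2<q<\infty$. Other works exploit sparse gradients [6], sparse data [7], or a sparse parameter and a well-conditioned design [8]. We assume none of these.

*Sublinear and quantum regression.* Chen and de Wolf [3] give quantum upper and lower bounds for non-private Lasso with bounded entries, both proportional to $\sqrt d$. Sampling by norm is standard in sublinear optimization [9] and in quantum-inspired algorithms [10].

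*Techniques.* Repeating the exponential mechanism [11] without replacement goes back at least to [12]. A threshold with a null outcome is used in [13] to remove the dependence on the domain size. Charging a record only for the choices that affect it is in the spirit of private set cover [14] and individual privacy accounting [15]. Noisy gradient differences appear in [4], [5], and randomized block FW in [16]. Our utility lower bound rescales the orthogonal-padding construction of [2] and uses the fingerprinting method [17], [18].

## III. Preliminaries

The notation $\tilde O$ hides powers of $\log(Nd/\delta)$. In Theorem 2 and Section V it hides only powers of $\log(N/\delta)$, and constants may depend on $q$. Operations on real numbers and feature indices have unit cost.

### A. Convex optimization

Put $g=\nabla\mathcal L$, $\mu_j=\frac1N\sum_i|\mathbf X_{ij}|$ and $c_j=\frac1N\sum_i\mathbf X_{ij}^2$. Then $c_j\le\mu_j\le1$. For $\theta,\theta+\Delta\in\mathcal C$, we have $0\le\mathcal L(\theta)\le2$ and
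$$|g_j(\theta)|\le2\mu_j,\qquad |g_j(\theta+\Delta)-g_j(\theta)|\le\mu_j\|\Delta\|_1,\tag{1}$$
$$\mathcal L(\theta+\Delta)\le\mathcal L(\theta)+\langle g(\theta),\Delta\rangle+\tfrac12\|\Delta\|_1^2\max_{j:\Delta_j\ne0}c_j.\tag{2}$$
For $\ell_q$ rows with $q\ge2$, we also have $\mu_j\le\sqrt{c_j}\le\omega_j^{1/q}$ and $\sum_j\omega_j\le1$.

### B. Quantum computation

We use three known results.

- *Amplitude amplification* [19]. If a procedure accepts with probability at least $p$, then $O(p^{-1/2}\log(1/b))$ uses of it and its inverse produce an accepted outcome, except with probability $b$. The outcome has the original distribution conditioned on acceptance.
- *Mean estimation* [20]. The mean of a variable with variance at most $s^2$ can be estimated within $\lambda$, except with probability $b$, from $\tilde O((1+s/\lambda)\log(1/b))$ coherent uses of its sampler.
- *Search* [21]. Finding the unique marked item among $d$ items requires $\Omega(\sqrt d)$ quantum queries. Classically it requires $\Omega(d)$.

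### C. Differential privacy

Two datasets are neighbors if they differ in one record. An estimator $\mathcal A$ is $(\epsilon,\delta)$-DP on a class of datasets if
$$\Pr(\mathcal A(D)\in O)\le e^\epsilon\Pr(\mathcal A(D')\in O)+\delta$$
for all neighbors in the class and all events $O$. Only the classical output is released. We use the standard composition and group privacy properties [22].

## IV. Private Lasso estimator for a general row class

### A. The estimator

Fix $\psi\in[1,2\nu^{1/3}]$, and put $\alpha=\psi/\nu$ and $k=\lceil\sqrt{\nu\psi}\rceil$. We assume only that
$$\|\mathbf X_i\|_\infty\le1,\qquad\|\mathbf X_i\|_{(k)}\le\psi\qquad\text{for all }i.\tag{3}$$
These choices give $1/N\le\alpha\le1/2$, $3\le k\le N$ and $\psi^2/k\le\alpha k\le6$.

For a class $\mathcal K$, take $\psi=\Psi(k^*)$. Since $1\le\Psi(k)\le\sqrt k$, we have $k^*\le\lceil\nu^{2/3}\rceil$, so $\psi$ is in the allowed range. Minimality of $k^*$ gives $(k^*-1)^2<\nu\psi\le(k^*)^2$. Hence $k=k^*$ and $\alpha=\alpha_{\mathcal K}$.

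Let $m=d$. For $\ell_q$ rows we may instead take $m=N^q$. Set
$$\Lambda=\lceil100\ln^2(mN/\delta)\rceil,\qquad\lambda=21\Lambda^2\alpha,\qquad\zeta=4\Lambda\lambda,$$
$$\gamma=\frac1{k+1/\alpha},\qquad P=\lceil\log_2\nu\rceil,\qquad T=\lceil2\gamma^{-1}\ln\nu\rceil.$$
Then $\alpha/7\le\gamma\le\alpha$ and $\gamma PT\le\Lambda/20$. With either choice of $m$, the set $J(D)=\{j:\mu_j\ge\lambda/2\}$ has at most $m$ elements.

Call a probability *negligible* if it is at most $(\delta/N)^{10}$. A union of $(mN\Lambda)^5$ events, each of probability at most $2^{-\Lambda}$, has negligible probability.

The estimator keeps a set $S$ of active features, with a gradient estimate $\tilde g_j$ for each $j\in S$. Features become active through the following subroutine.

> **Draw$(f)$.** The *candidates* are the features $j\notin S$ with score $f_j\ge\lambda$. Give each candidate the weight $e^{f_j/\lambda}$, and give a null outcome $\perp$ the weight $e^{2\Lambda}$. Sample in proportion to the weights. If a feature $j$ is drawn, add it to $S$ and set $\tilde g_j=g_j(\theta)+\mathcal N(0,\lambda^2)$.

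The iterate is always $\theta=u+\rho v$. The vector $u$ is supported on a set $H$ of high-curvature features, and $\|u\|_1\le1-\rho$. The vector $v$ is supported on $S\setminus H$, and $\|v\|_1\le1$. Thus $\theta\in\mathcal C$. A *level* is a number $\sigma\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $\sigma\le1$.

> **Algorithm 1: Private Lasso with two step sizes**
>
> 1. Toss $PT$ independent coins. Each is *light* with probability $k\gamma$ and *heavy* with probability $\gamma/\alpha$. If more than $k\Lambda$ are light, output $0$.
> 2. Set $S=\emptyset$, $u=v=0$ and $\rho=1$. Start a clock at $0$.
> 3. Call Draw $k$ times with scores $f_j=c_j-\alpha k$. Set $H=S$.
> 4. For each phase $p=1,\dots,P$, make $T$ steps, each using the next coin.
>    - *Heavy step, of size $h=\alpha$.* Minimize $\langle\tilde g,u'+\rho'v\rangle$ over $\rho'\in[2^{-p},1]$ and over $u'$ supported on $H$ with $\|u'\|_1\le1-\rho'$. Set $(u,\rho)\leftarrow(1-h)(u,\rho)+h(u',\rho')$.
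>    - *Light step, of size $h=1/k$.* Refresh each level $\sigma$ that has never been refreshed, or was last refreshed at least $\lambda/\sigma$ ago on the clock. A refresh is one call to Draw with
>    $$f_j=\min\{|g_j(\theta)|,\ 3\mu_j-\sigma,\ 10\sigma-3\mu_j\}.$$
>    Then minimize $\langle\tilde g,v'\rangle$ over $v'\in\{0\}\cup\{\pm e_j:j\in S\setminus H\}$. Set $v\leftarrow(1-h)v+hv'$.
>    - *After either step,* add $g_j(\theta_{\rm new})-g_j(\theta_{\rm old})+\mathcal N(0,h\lambda^2)$ to $\tilde g_j$ for each $j\in S$. Advance the clock by $h$.
> 5. Output $\theta$.

All noise variables are independent. A step of size $h$ moves $\theta$ by at most $2h$ in $\ell_1$. There are fewer than $\Lambda$ levels, so every run satisfies
$$|S|\le\text{number of draws}\le k\Lambda^2,\qquad\sum h\le\alpha PT+\Lambda\le2\Lambda.\tag{4}$$
Every score is at most $2\mu_j$, so all candidates lie in $J(D)$. A direct implementation takes polynomial time.

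**Lemma 1.** Assign the score $0$ to $\perp$.

(a) Except with probability $e^{-\Lambda}$, the outcome of a draw has score at least $\max_{j\notin S}f_j-\zeta$.

(b) Let $J$ contain all candidates, with $|J|\le2m$. Giving every $j\in J\setminus S$ the weight $e^{f_j/\lambda}$ changes the draw by at most $e^{-\Lambda}$ in total variation.

*Proof of Lemma 1.* Let $f^*$ be the maximum in (a). The claim is trivial if $f^*\le\zeta$. Otherwise the maximizer is a candidate, and the outcomes violating (a) have total weight at most $(m+1)e^{-2\Lambda}e^{f^*/\lambda}$. In (b), the added weight is at most $2em$, while $\perp$ alone has weight $e^{2\Lambda}$. ∎

### B. Privacy guarantee

Ordinary composition charges each draw for the largest change in any score. The next lemma charges it only for the change in the score of its outcome.

**Lemma 2.** Let $\pi$ be a distribution on a finite set, and let $\pi'_j\propto\pi_je^{-b_j}$. Suppose that $\kappa\ge1$ and $\kappa|b_j|\le1/4$ for all $j$. Then
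$$\mathbb E_{j\sim\pi}\Big[(\pi_j/\pi'_j)^\kappa\,e^{-3\kappa^2b_j^2}\Big]\le1.$$

*Proof of Lemma 2.* The expectation equals $\mathbb E[e^{\kappa b-3\kappa^2b^2}]\,(\mathbb Ee^{-b})^\kappa$. For $|s|\le1/4$, apply $\ln(1+z)\ge z-z^2$ with $z=s-s^2$. This gives $e^{s-3s^2}\le1+s-s^2$. The first factor is therefore at most $\exp(\kappa\mathbb Eb-\kappa^2\mathbb Eb^2)$. Since $e^{-b}\le1-b+b^2$, the second factor is at most $\exp(-\kappa\mathbb Eb+\kappa\mathbb Eb^2)$. Their product is at most $1$. ∎

**Theorem 3 (Privacy guarantee).** Algorithm 1 is $(\epsilon,\delta/2)$-DP on datasets satisfying (3).

*Proof of Theorem 3.* Fix the coins, and fix neighbors $D,D'$ whose differing rows are $x,x'$. Modify all draws on both datasets as in Lemma 1(b), with $J=J(D)\cup J(D')$. This changes each output distribution negligibly.

Consider the transcript of drawn outcomes and noisy gradient values. It determines all iterates. Put
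$$a_j=\frac{3(|x_j|+|x'_j|)}{N\lambda},\qquad a_\perp=0,\qquad\kappa=\frac{2\Lambda}\epsilon.$$
Then $\kappa a_j\le1/4$. Splitting $S$ into at most $\Lambda^2$ sets of size at most $k$ and using (3), we get, on every transcript,
$$\sum_{j\in S}a_j^2\le A:=\frac{36\Lambda^2\psi^2}{(N\lambda)^2}.$$

For each item of the transcript, let $Z$ be the log-likelihood ratio between $D$ and $D'$, conditioned on the earlier items. We assign the item a charge $V$ such that $\mathbb E_De^{\kappa Z-\kappa^2V}\le1$, again conditioned on the earlier items.

- *A draw.* The scores on the two datasets differ by at most $\lambda a_j$. By Lemma 2, we may charge $3a_j^2$, where $j$ is the outcome.
- *The initial value of $\tilde g_j$.* A Gaussian vector whose mean shifts by $r$ standard deviations has $\mathbb Ee^{\kappa Z}=e^{\kappa(\kappa+1)r^2/2}\le e^{\kappa^2r^2}$. Here $r\le a_j$, so we charge $a_j^2$.
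- *An update after a step of size $h$.* The mean of coordinate $j$ shifts by at most $2h(|x_j|+|x'_j|)/N\le h\lambda a_j$. Its standard deviation is $\lambda\sqrt h$. We charge $hA$ for the whole vector.

No feature is drawn twice. By (4), the total charge is always at most
$$(4+2\Lambda)A\le\frac{108\Lambda^3\psi^2}{(N\lambda)^2}\le\frac{\epsilon^2}{4\Lambda}.$$
Multiplying the conditional inequalities shows that the total log-likelihood ratio satisfies $\mathbb E_De^{\kappa Z_{\rm tot}}\le e^{\Lambda}$. Markov's inequality gives $\Pr_D(Z_{\rm tot}>\epsilon)\le e^{-\Lambda}$. The modified outputs thus satisfy the $(\epsilon,e^{-\Lambda})$ privacy inequality. Undoing the modification keeps the additive term below $\delta/2$. ∎

### C. Utility

**Theorem 4 (Utility).** Under (3), Algorithm 1 has $R_{\mathcal L}=O(\Lambda^4\alpha)$.

*Proof of Theorem 4.* The expected number of light coins is at most $k\Lambda/20$. By Chernoff's bound, the early exit in Line 1 has probability at most $2^{-\Lambda}$. We may therefore analyze the process without it. Each coin is then independent of the preceding steps.

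*Error analysis.* By (3), any $k$ features have $\sum c_j\le\psi^2\le\alpha k^2$. Fewer than $k$ features thus have positive score in Line 3, and some draw there returns $\perp$. By Lemma 1(a), except with negligible probability,
$$c_j\le\alpha k+\zeta\qquad\text{for all }j\notin H.\tag{5}$$
From now on, condition on such a set $H$.

Let $\mathcal B$ be the event that more than $k\Lambda$ coins are light, a later draw violates Lemma 1(a), or some estimate ever has $|\tilde g_j-g_j(\theta)|>\zeta$. Given admissible coins and the history before $j$ is activated, the error of $\tilde g_j$ at any later step is a centered Gaussian of variance at most $(1+2\Lambda)\lambda^2$. It exceeds $\zeta$ in absolute value with probability at most $e^{-\Lambda}$. Hence $\Pr(\mathcal B)$ is negligible.

Outside $\mathcal B$, we claim that after the refreshes in a light step,
$$\max_{j\in S\setminus H}|g_j|\ge\max_{j\notin H}|g_j|-2\zeta,\tag{6}$$
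where an empty maximum is $0$.

Let $j$ attain the right-hand maximum. We may assume $j\notin S$ and $|g_j|>2\zeta$. Then $\mu_j\in[\sigma,2\sigma]$ for some level $\sigma$. That level was last refreshed less than $\lambda/\sigma$ ago, so $\theta$ has since moved by at most $2\lambda/\sigma$. By (1), the score of $j$ at that refresh was its absolute gradient at that time, which is at least $|g_j|-4\lambda$.

The outcome $j'$ of that refresh had score at least $|g_j|-4\lambda-\zeta>0$. Thus $j'\in S\setminus H$ and $\mu_{j'}<10\sigma/3$. By (1), its gradient has since changed by at most $7\lambda$. As $11\lambda\le\zeta$, this proves (6).

*Progress in one step.* In phase $p$, let $\mathcal P$ be the set of vectors $u'+\rho'v$ allowed in a heavy step. It contains $\theta$. Define
$$G_1=\max_{w\in\mathcal P}\langle g,\theta-w\rangle,\qquad G_2=\langle g,v\rangle+\max_{j\notin H}|g_j|.$$
Both lie in $[0,4]$. Outside $\mathcal B$, (2) shows that a heavy step changes the loss by at most
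$$\alpha(-G_1+2\zeta)+2\alpha^2\le\alpha(-G_1+7\zeta).$$
A light step moves $\theta$ by $\rho(v'-v)/k$, which is supported outside $H$. By (2), (5) and (6), it changes the loss by at most
$$\frac\rho k(-G_2+4\zeta)+\frac{2(\alpha k+\zeta)}{k^2}\le\frac1k(-\rho G_2+7\zeta).$$
On $\mathcal B$, both final bounds hold after adding $6$. For each type of step, its probability times its size equals $\gamma$. Since $6\Pr(\mathcal B)\le\gamma\zeta$, we obtain
$$\mathbb E\mathcal L(\theta_{\rm new})\le\mathbb E\mathcal L(\theta)-\gamma\,\mathbb E(G_1+\rho G_2)+15\gamma\zeta.\tag{7}$$

*Utility bound.* Let $\theta^\circ$ be $1-2^{-P}$ times a minimizer. By convexity, $\mathcal L(\theta^\circ)\le\min_{\mathcal C}\mathcal L+1/\nu$. Let $u^\circ$ be the part of $\theta^\circ$ on $H$, and put $\rho^\circ=1-\|u^\circ\|_1\ge2^{-P}$. Then $\theta^\circ=u^\circ+\rho^\circ v^\circ$, where $v^\circ$ is supported outside $H$ and $\|v^\circ\|_1\le1$.

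Choose a phase $p$ with $2^{-p}\le\rho^\circ\le2^{1-p}$. Throughout this phase, $\rho^\circ\le2\rho$ and $w=u^\circ+\rho^\circ v\in\mathcal P$. Convexity gives
$$\mathcal L(\theta)-\mathcal L(\theta^\circ)\le\langle g,\theta-w\rangle+\rho^\circ\langle g,v-v^\circ\rangle\le2(G_1+\rho G_2).$$
By (7), the quantity $E=\mathbb E\mathcal L(\theta)-\mathcal L(\theta^\circ)$ obeys $E_{\rm new}\le(1-\gamma/2)E+15\gamma\zeta$. At the end of the phase, $E\le2/\nu+30\zeta$. By (7) again, all later phases add at most $15\gamma\zeta PT\le\Lambda\zeta$. Hence $R_{\mathcal L}=O(\Lambda\zeta)=O(\Lambda^4\alpha)$. ∎

### D. The utility lower bound

**Theorem 5.** For every symmetric row class $\mathcal K$, every $(\epsilon,\delta)$-DP estimator has $R_{\mathcal L}=\Omega(\alpha_{\mathcal K}/\ln N)$ on some dataset with rows in $\mathcal K$.

*Proof of Theorem 5.* Write $k=k^*$, $\psi=\Psi(k)$ and $\alpha=\psi/\nu$.

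*A bound of order $1/\nu$.* Let $D_\pm$ have $n=\lfloor1/\epsilon\rfloor$ records $(e_1,\pm1)$, with all other records zero. If $\Pr_{D_-}(\theta_1\le0)\ge1/2$, group privacy gives
$$\Pr_{D_+}(\theta_1\le0)\ge(1/2-en\delta)/e\ge1/6.$$
In either case, one of the datasets has excess loss at least $n/(2N)$ with probability at least $1/6$. Hence $R_{\mathcal L}\ge1/(24\nu)$.

*A cube inside $\mathcal K$.* Take $x\in\mathcal K$ with nonincreasing nonnegative entries and $\|x\|_{(k)}=\psi$. Some $j\le k$ has $jx_j^2\ge\psi^2/(1+\ln k)$. Let $\sigma=x_j$, and let $\ell$ be the largest power of two not exceeding $j$. Then $\mathcal K$ contains $[-\sigma,\sigma]^\ell\times\{0\}$, and
$$\sigma^2\ell\ge\frac{\psi^2}{2(1+\ln k)}.\tag{8}$$
If $\ell<4\cdot10^4$, then $\psi=O(\sqrt{\ln N})$ and the first bound suffices. Otherwise $\ell\le N/4$, because $\ell\le\lceil\nu^{2/3}\rceil$. Put
$$n=\Big\lfloor\frac{\sqrt\ell}{100\epsilon}\Big\rfloor\in[2,N/2],\qquad\beta=\min\Big\{\frac{\sigma n}N,\ \frac{\sigma^2}{4\ell}\Big\}.$$
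By (8) and $\ell^2\le k^2\le4\nu\psi$, we have $\beta=\Omega(\alpha/\ln N)$.

*The dataset.* Only the first $\ell$ coordinates are used, and we restrict $\theta$ to them. Take $N_1=\ell\lfloor N/(2\ell)\rfloor\ge N/4$ rows with label $0$, formed from copies of a Hadamard matrix multiplied by $\sqrt{\beta\ell N/N_1}\le\sigma$.

Draw $p$ uniformly from $[-1,1]^\ell$. Given $p$, draw $z_1,\dots,z_n\in\{\pm1\}^\ell$ with independent entries and mean $p$. Add the records $(\sigma'z_i,1)$, where $\sigma'=\beta N/n\le\sigma$. The remaining records are zero. Writing $\bar z$ for the average of the $z_i$, we have
$$\frac{\mathcal L(\theta)-\mathcal L(0)}\beta=\frac\ell2\|\theta\|_2^2-\langle\bar z,\theta\rangle+\frac{\sigma'}{2n}\sum_i\langle z_i,\theta\rangle^2.\tag{9}$$
At $\theta=\bar z/(6\ell)$, each quadratic term is at most $1/72$. Since $\mathbb E\bar z_j^2\ge1/3$, the expected minimum of (9) is at most $-1/36$.

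*The private estimator.* Let $\theta$ be its output. Let $\theta'$ be its output after $z_i$ is resampled given $p$. Put $Z=\langle z_i-p,\theta\rangle$ and $Z'=\langle z_i-p,\theta'\rangle$, both of which lie in $[-2,2]$. Conditional independence gives $\mathbb EZ'=0$ and $\mathbb E|Z'|\le\mathbb E\|\theta\|_2$. Applying privacy to the positive and negative parts gives
$$\mathbb EZ\le\sinh(\epsilon)\,\mathbb E|Z'|+4\delta\le2\epsilon\,\mathbb E\|\theta\|_2+4\delta.$$
The posterior mean of $p$ is $n\bar z/(n+2)$. Averaging over $i$, we obtain
$$\mathbb E\langle\bar z,\theta\rangle=\frac{n+2}2\,\mathbb E\langle\bar z-p,\theta\rangle\le2n\epsilon\,\mathbb E\|\theta\|_2+4n\delta.$$
The expectation of (9) is therefore at least $-2n^2\epsilon^2/\ell-4n\delta\ge-0.0102$. So the excess risk, averaged over these datasets, is at least $\beta/60$. ∎

Theorems 3–5 prove Theorem 1.

## V. Dimension-independent private Lasso estimators

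Fix $2\le q<\infty$ and suppose that $\|\mathbf X_i\|_q\le1$ for all $i$. We run Algorithm 1 with
$$m=N^q,\qquad k=\lceil\nu^{2q/(3q+2)}\rceil,\qquad\psi=k^{1/2-1/q}.$$
Then (3) holds and $\alpha=\Theta(\nu^{-(2q+4)/(3q+2)})$. No parameter depends on $d$.

### A. Classical and quantum implementations

Replacing scores by estimates could destroy privacy. We use estimates only to produce a short list of possible outcomes, and evaluate that list exactly.

**Lemma 3.** Give each of finitely many items a weight $W_j>0$ and a *value* $\ln(W_j/E_j)$, where the $E_j$ are independent standard exponential variables. The item of largest value is distributed in proportion to the weights. Except with probability $2^{-\Lambda}$, only $O(\Lambda)$ items have values within $5$ of the largest.

*Proof of Lemma 3.* The times $E_j/W_j$ are independent exponentials with rates $W_j$, which gives the first claim. Let $W=\sum_jW_j$. The smallest time is at most $\Lambda/W$, except with probability $e^{-\Lambda}$. The number of times at most $e^5\Lambda/W$ is a sum of independent indicators with mean at most $e^5\Lambda$. Chernoff's bound completes the proof. ∎

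**Theorem 6 (Utility and cost).** In the model of Definition 2, $(\epsilon,\delta)$-DP and utility $\tilde O(\alpha)$ are attained by

- a classical estimator with $\tilde O(\alpha^{-q}+Nk)$ queries and runtime $\tilde O(k\alpha^{-q}+Nk^2)$;
- a quantum estimator with $\tilde O\big(k^{\max\{0,\,2-q/2\}}\alpha^{-q/2}+Nk\big)$ queries.

*Proof of Theorem 6.* We read $y$ and every active column in full, using $\tilde O(Nk)$ queries. Their Gram matrix, all FW steps, and the residuals needed at the draws take $\tilde O(Nk^2)$ operations. It remains to implement the draws.

For a draw in Line 3, put $\sigma=\alpha k$. For a refresh, let $\sigma$ be its level. In both cases $\sigma\ge3\alpha$, and every candidate has $\mu_j\ge\sigma/3$. So all candidates lie in
$$J_\sigma=\{j:\omega_j\ge(\sigma/3)^q\}\subseteq J_0=\{j:\omega_j\ge\alpha^q\},\qquad|J_0|\le m.$$

Define an *ideal run* in which each draw selects the item of largest value in $(J_\sigma\setminus S)\cup\{\perp\}$, using fresh exponential variables. By Lemmas 1(b) and 3, its distribution differs negligibly from that of Algorithm 1. We reproduce the ideal run except with negligible probability, and output $0$ if the cost bound is exceeded. Theorems 3 and 4 then give privacy and utility.

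Each of $g_j$, $\mu_j$ and $c_j$ is an average over rows of a quantity with second moment at most $4\omega_j^{2/q}$. Estimating these averages within $\lambda/3$ determines the value of $j$ within $1$. Reading column $j$ determines its value exactly.

*The classical estimator.* With $O(\Lambda\alpha^{-q})$ samples and norm queries we find all of $J_0$. For each $j\in J_0$, we read its entries in $O(\Lambda)$ batches of $O(\omega_j^{2/q}/\alpha^2)$ random rows. Since $q\ge2$,
$$\sum_{j\in J_0}(\omega_j/\alpha^q)^{2/q}\le\sum_j\omega_j/\alpha^q\le\alpha^{-q}.$$
So this takes $\tilde O(\alpha^{-q})$ queries.

The median of the batch means estimates any fixed one of the averages within $\lambda/3$, except with probability $2^{-\Lambda}$. The ideal run is independent of the sampled rows. By a union bound along that run, the same rows serve for all draws.

In each draw, we evaluate exactly the items whose estimated values are within $2$ of the largest estimate. They include the true maximizer, and by Lemma 3 there are $O(\Lambda)$ of them. A draw thus takes $\tilde O(N)$ new queries and $\tilde O(\alpha^{-q}+N)$ operations. There are $\tilde O(k)$ draws.

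*The quantum estimator.* A table of exponential variables costs no input queries. We construct a procedure Search$(t)$ for the items outside a given exclusion list. It either returns an item of value at least $t-2$, or correctly reports that no item has value at least $t$.

The item $\perp$ is checked directly. Divide $J_\sigma$ into $O(\log N)$ groups $\{j:s\le\omega_j^{1/q}<2s\}$, for $s=\sigma/3,2\sigma/3,4\sigma/3,\dots$. For one group, sample $j$ and check that it is in the group, inactive and not excluded. Estimate its value within $1$ by quantum mean estimation, using $\tilde O(s/\alpha)$ queries. Accept if the estimate is at least $t-1$.

Take the failure probability of the estimate to be at most $s^q2^{-2\Lambda}$. If the group contains an eligible item of value at least $t$, the acceptance probability is at least $s^q/2$. Amplitude amplification then finds an item of value at least $t-2$, except with probability $2^{-\Lambda}$. We check any returned item exactly and discard it if its value is below $t-2$. Summing over groups, Search costs
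$$\tilde O\Big(N+\sum_ss^{-q/2}\cdot s/\alpha\Big)=\tilde O\big(N+\sigma^{1-q/2}/\alpha\big).\tag{10}$$

All values have magnitude $O(N\Lambda)$, except with negligible probability. Bisection with an empty exclusion list finds an integer $t$ for which Search$(t)$ returned an item and Search$(t+1)$ did not. The largest value then lies in $[t-2,t+1)$.

Now repeat Search$(t-2)$, excluding each item it returns, until it returns none. This collects the maximizer, and every item collected is within $5$ of the largest value. By Lemma 3, a draw takes $\tilde O(1)$ calls to Search.

By (4), level $\sigma$ is refreshed at most $\min\{k\Lambda,\,1+2\Lambda\sigma/\lambda\}$ times. With $x=\sigma/\alpha\ge1$, this is $\tilde O(\min\{k,x\})$. The same count holds for Line 3, where $x=k$. The second term of (10) therefore contributes, for each $\sigma$,
$$\tilde O\big(\min\{k,x\}\,x^{1-q/2}\alpha^{-q/2}\big)\le\tilde O\big(k^{\max\{0,\,2-q/2\}}\alpha^{-q/2}\big).$$
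The first term contributes $\tilde O(Nk)$ in total. ∎

### B. The query lower bounds

**Theorem 7.** Let $\tau\le1/48$, and put $d_0=\min\{d,\lfloor(24\tau)^{-q}\rfloor\}$. Suppose that $d_0\ge2$. In the model of Definition 2, any estimator with $R_{\mathcal L}\le\tau$ on all datasets with $\ell_q$ rows needs $\Omega(d_0)$ classical queries or $\Omega(\sqrt{d_0})$ quantum queries. The estimator need not be private.

*Proof of Theorem 7.* Put $\sigma=24\tau$, hide an index $j^*\in[d_0]$, and use only the first $d_0$ columns. Take $\lfloor N/2\rfloor$ rows with all entries $\sigma$. Take another $\lfloor N/2\rfloor$ rows with entry $\sigma$ at $j^*$ and $-\sigma$ elsewhere. These rows have label $1$, and any remaining record is zero. The numbers $\omega_j$ do not depend on $j^*$, so one search query simulates any input query.

Let $r=2\lfloor N/2\rfloor/N\ge1/2$. Then
$$\mathcal L(\theta)\ge r\big(\tfrac12-\sigma\theta_{j^*}\big),\qquad\mathcal L(e_{j^*})=\tfrac r2(1-\sigma)^2.$$
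If $\theta_{j^*}\le1/2$, the excess loss is at least $r\sigma/4\ge3\tau$. By Markov's inequality, $\theta_{j^*}>1/2$ with probability at least $2/3$. At most one coordinate of $\theta$ exceeds $1/2$, so the estimator solves unstructured search. ∎

For constant $\epsilon$, we have $Nk=\Theta(N^{(5q+2)/(3q+2)})$. This is $O(\alpha^{-q})$ for $q\ge2$, and $O(\alpha^{-q/2})$ for $q\ge4$. Theorem 2 follows. For $2\le q<4$, the quantum upper bound is still polynomially below the classical lower bound.

**Remark 1.** Neither the row bound nor the sampler suffices alone. With only bounded entries, the preceding instance works with $d_0=d$, even given every oracle that depends only on the magnitudes $|\mathbf X_{ij}|$. With only entry queries, the dataset whose records all equal $(e_{j^*},1)$ already requires $\Omega(\sqrt d)$ quantum queries.

## VI. Applications

For Euclidean-normalized records, Theorem 6 gives a classical runtime of $\tilde O(N^{5/2})$ and utility $\tilde O(1/\nu)$. This confirms the suggestion in [1] that sampling access can speed up classical private learning.

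Theorem 1 also covers records with power-law entries. If the $j$-th largest magnitude is at most $j^{-a}$, with $0<a<1/2$, then $\Psi(k)=\Theta(k^{1/2-a})$. For large $d$, the optimal utility is $\tilde\Theta(\nu^{-(2+4a)/(3+2a)})$. The class need not be known in advance.

**Corollary 1.** A single polynomial-time estimator is $(\epsilon,\delta)$-DP on all datasets with entries in $[-1,1]$ and has utility $\tilde O(\alpha_{\mathcal K})$ on every symmetric row class $\mathcal K$.

*Proof of Corollary 1.* Put $B=\lceil\log_2N\rceil+2$ and $\nu'=\nu/(2B)$. If $\nu'<8$, output $0$. Otherwise, let $\psi'$ range over the powers of two in $[1,2\nu'^{1/3}]$ and the right endpoint. For each guess, replace by zero the records that violate (3) with parameters $\psi'$ and $k'=\lceil\sqrt{\nu'\psi'}\rceil$. Run Algorithm 1 with budget $(\epsilon/(2B),\delta/B)$.

Select one output by the exponential mechanism on the original loss, with budget $\epsilon/2$. The selection adds $\tilde O(1/\nu)$ error, and composition gives privacy.

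If some guess is at least $\Psi(k^*)$, the least such guess is at most $2\Psi(k^*)$ and has $k'\le k^*$. It removes no record. Otherwise, the last guess is below $\Psi(k^*)$ and satisfies $\sqrt{k'}\le\psi'$, so it also removes no record. In either case, Theorem 4 gives utility $\tilde O(\alpha_{\mathcal K})$ for that run. ∎

## VII. Conclusion

The optimal utility of private Lasso is governed by the Euclidean norm of the $k^*$ largest entries of a record. For $\ell_q$ records with sampling access, it can be attained at a cost independent of the dimension. For constant $\epsilon$, the classical query bound is tight for all $2\le q<\infty$, and the quantum query bound is tight for $q\ge4$. The exact quantum exponent for $2\le q<4$ remains open. We have not bounded the quantum gate count or optimized the logarithmic factors.

## References

[1] Y. Du, M.-H. Hsieh, T. Liu, S. You, D. Tao. Quantum differentially private sparse regression learning. arXiv:2007.11921.

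[2] K. Talwar, A. Thakurta, L. Zhang. Nearly optimal private LASSO. NeurIPS 2015. See also arXiv:1411.5417.

[3] Y. Chen, R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. arXiv:2110.13086.

[4] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. arXiv:2103.01516.

[5] R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. arXiv:2103.01278.

[6] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881.

[7] E. Raff, A. Khanna, F. Lu. Scaling up differentially private LASSO regularized logistic regression via faster Frank-Wolfe iterations. arXiv:2310.19978.

[8] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy. arXiv:1902.04495.

[9] K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. J. ACM, 2012.

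[10] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

[11] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[12] R. Bhaskar, S. Laxman, A. Smith, A. Thakurta. Discovering frequent patterns in sensitive data. KDD 2010.

[13] D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS 2019.

[14] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.

[15] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

[16] S. Lacoste-Julien, M. Jaggi, M. Schmidt, P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. ICML 2013.

[17] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[18] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

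[19] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.

[20] A. Montanaro. Quantum speedup of Monte Carlo methods. Proc. R. Soc. A, 2015.

[21] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.

[22] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
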